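\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\widehat{\theta}_n}

\begin{document}

\title{Bounded divergences, grouped Maximum Likelihood and efficiency at every vanishing scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under weighted sampling, the Maximum Likelihood principle leads to a divergence determined by the law of the weights. We find which of these divergences are efficient for ordinary i.i.d.\ data in all regular models. The divergence is minimized on blocks of $m$ consecutive order statistics, with $\log n\ll m\ll n$. At a nonatomic law, the model is only assumed to be differentiable in quadratic mean with nonsingular information, locally Lipschitz in Hellinger distance, and identifiable in Kolmogorov distance. Every divergence which is smooth and nondegenerate near $1$ then gives an efficient estimator at the scale $n^{-1/2}$. Efficiency extends to all moderate deviations and to Bahadur's local limit, in all such models, if and only if the divergence is bounded. This means that the weight can be nonpositive and has an infinite exponential moment of some positive order. The Hellinger divergence qualifies, whereas the worst case Bahadur efficiency of grouped Maximum Likelihood is exactly $1/4$.
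\end{abstract}

\section{Motivation and context}

This paper is about the choice of a divergence in parametric inference. Broniatowski and Cao \cite{BC} attach a divergence to each weighted sampling scheme. It is the rate at which a weighted sample, simulated from a candidate law, becomes unlikely to resemble the data, so that minimizing it is a form of Maximum Likelihood. Poisson weights give the usual likelihood, and compound Poisson weights with exponential jumps give the Hellinger divergence; see \cite{Br}. This explains where each criterion comes from. It does not say which one should be used on an ordinary i.i.d.\ sample. Classical first order theory does not decide either, since in sufficiently smooth models all these criteria are equally efficient.

We show that the question has a sharp answer when efficiency is required in every regular model and at every vanishing scale. Let $I$ be the Fisher information at $\theta_0$. Besides the convergence of $\sqrt n(\est-\theta_0)$ to $N(0,I^{-1})$, we ask that
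\begin{equation}\label{goal}
\log\Pr\big(|I^{1/2}(\est-\theta_0)|>\eps_n\big)\sim-\frac{n\eps_n^2}{2}
\quad\text{whenever }\eps_n\to0,\ n\eps_n^2\to\infty .
\end{equation}
This is the efficient exponent of the theory of moderate deviations \cite{Ka,Er}. As $\eps_n$ may decrease arbitrarily slowly, (\ref{goal}) contains local efficiency in the sense of Bahadur \cite{Ba}.

Our estimator minimizes the divergence on a partition into blocks of $m$ observations, with $\log n\ll m\ll n$. Such partitions are considered, for the usual likelihood, in Section 2.2 of \cite{BC}. The criterion does not depend on the model and involves no kernel. Regularity means differentiability in quadratic mean with nonsingular information, a local Lipschitz condition in Hellinger distance, and identifiability; see (R1)--(R3) below. We assume no smoothness in the observation, no envelope, no common support and no moment of the score beyond the second.

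The main result, Theorem \ref{main}, is that a bounded divergence satisfies both requirements in every regular model. The conclusion is stable when the law of the data moves in a Hellinger ball whose radius has the order of the deviation under study.

We then prove that no unbounded divergence has this property, and that a single one-parameter model shows it (Theorem \ref{iff}). The suitable weights $W$ are therefore exactly those for which
\begin{equation}\label{goodW}
\Pr(W\le0)>0\quad\text{and}\quad Ee^{tW}=\infty\ \text{ for some }t>0 .
\end{equation}
For the power divergence of index $\gamma$, the worst case Bahadur efficiency is $1$ if $0<\gamma<1$, it is $1/4$ if $\gamma=1$, which is Maximum Likelihood, and it is $0$ otherwise (Theorem \ref{power}). This distinction is invisible at the scale $n^{-1/2}$, where all weights are efficient (Theorem \ref{weak}).

Regularity in our sense is too weak for the ordinary MLE, which may be inconsistent; see \cite{LC} for a general discussion and Remark \ref{pole} for an example. One-step estimators restore efficiency at the scale $n^{-1/2}$ through a construction based on the score of the model \cite{BKRW}. The $\rho$-estimators of \cite{BB} have robust Hellinger risk bounds in great generality, up to constants. The classical results on large deviations of the MLE \cite{Ba,KK} rest on exponential moments or on exponential families. Beran \cite{Be77} introduced minimum Hellinger distance estimation as a way to combine efficiency and robustness, and the centering which we use under misspecification is in the spirit of \cite{Be77,Be81}. His estimator requires a kernel and smooth densities, and a bias appears in several dimensions \cite{TB}; see \cite{Li} for general divergences in discrete models. The dual estimators of \cite{BK} avoid smoothing, but their minimum divergence version need not be robust \cite{AM}.

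The estimator studied here belongs to the family of spacings estimators \cite{CA,Ra,GJ}. The closest result known to us is that of Ekstr\"om, Mirakhmedov and Jammalamadaka \cite{EMJ}, who obtain efficiency at the scale $n^{-1/2}$ for spacings of growing order, under classical smoothness conditions on the densities. What is new here is the removal of such conditions, the extension to all vanishing scales, and the characterization (\ref{goodW}).

The chief difficulty is that the partition depends on the data, while the score is an arbitrary square integrable function, which may oscillate at the scale of the blocks. It is overcome by a sub-Gaussian inequality, Lemma \ref{key}, whose constants do not depend on the number of blocks.

\subsection{Notation}

\subsubsection{Divergences}

A \textit{divergence function} is a convex lower semicontinuous $\varphi:[0,\infty)\to[0,\infty]$, of class $C^2$ near $1$, with $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=1$. Its conjugate is the divergence function
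\[
g(x):=x\varphi(1/x),\qquad g(0):=\varphi'(\infty):=\lim_{x\to\infty}\varphi(x)/x .
\]
Note that $g(x)/x\to\varphi(0)$ as $x\to\infty$. By convexity, for each $\eta>0$,
\begin{equation}\label{coercive}
|x-1|\le\eta+C_\eta\, g(x).
\end{equation}
The divergence is \textit{bounded} if $\varphi(0)+\varphi'(\infty)<\infty$. In this case $g$ is uniformly continuous on $[0,\infty)$, whence
\begin{equation}\label{uc}
|g(x)-g(y)|\le\eta+C_\eta|x-y| .
\end{equation}
The power divergences are given by $\varphi_\gamma(x)=(x^\gamma-\gamma x+\gamma-1)/(\gamma(\gamma-1))$, with the limits $\varphi_0(x)=x-1-\log x$ and $\varphi_1(x)=x\log x-x+1$. The conjugate of $\varphi_\gamma$ is $\varphi_{1-\gamma}$, and the divergence is bounded if and only if $0<\gamma<1$.

\subsubsection{Weights}

Let $W$ have mean and variance $1$, with $M(t):=\log Ee^{tW}$ finite near $0$. The divergence function associated with $W$ in \cite{BC} is $\varphi^W(x):=\sup_t\{tx-M(t)\}$. We have
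\[
\varphi^W(0)=-\log\inf_tEe^{tW},\qquad(\varphi^W)'(\infty)=\sup\{t:M(t)<\infty\}.
\]
Hence this divergence is bounded if and only if (\ref{goodW}) holds. In what follows the weights only serve to select the criterion. The data are not weighted.

\subsubsection{Regular models}

Let $\{P_\theta:\theta\in\Theta\}$, $\Theta\subset\R^d$, be a family of laws on $\R$ with distribution functions $F_\theta$. Put $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $\theta_0$ be an interior point of $\Theta$ such that $P_0:=P_{\theta_0}$ has no atom. Write
\[
P_\theta=(1+h_\theta)^2P_0+\sigma_\theta,\qquad h_\theta\ge-1,\quad\sigma_\theta\perp P_0 .
\]
We denote by $\|\cdot\|$ the norm of $L^2(P_0)$ and by $\|\cdot\|_1$ the total variation norm. The model is \textit{regular} at $\theta_0$ if the following conditions hold.
\begin{itemize}
\item[(R1)] $h_\theta=\frac12(\theta-\theta_0)\cdot\ell+r_\theta$ with $\|r_\theta\|^2+\|\sigma_\theta\|_1=o(|\theta-\theta_0|^2)$, where $\ell\in L^2(P_0)^d$ and $I:=\int\ell\ell^\top dP_0$ is nonsingular.
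\item[(R2)] $H(P_\theta,P_{\theta'})\le C|\theta-\theta'|$ for $\theta,\theta'$ near $\theta_0$.
\item[(R3)] If $\sup_x|F_{\theta_i}(x)-F_{\theta_0}(x)|\to0$, then $\theta_i\to\theta_0$.
\end{itemize}
As usual (R1) implies $\int\ell\,dP_0=0$. Conditions (R1) and (R2) hold for the regular parametric models of \cite{BKRW}, whose root densities are continuously differentiable in $L^2$. Condition (R3) holds if $\Theta$ is compact and $\theta\mapsto P_\theta$ is one-to-one and Hellinger continuous. In all proofs we reparametrize so that $\theta_0=0$ and $I$ is the identity.

Observations in a Polish space $S$, with or without atoms, are reduced to this setting as follows. Pair each observation with an independent uniform variable, and apply a fixed Borel injection of $S\times[0,1]$ into $\R$. All laws become nonatomic. Conditions (R1) and (R2), and the above sufficient condition for (R3), are preserved.

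\subsubsection{Minimum divergence estimators on blocks}

Throughout the paper the integers $m=m_n$ satisfy
\begin{equation}\label{m}
m/\log n\to\infty,\qquad m/n\to0 .
\end{equation}
Let $k:=\lfloor n/m\rfloor$. The order statistics $X_{(m)},X_{(2m)},\dots,X_{((k-1)m)}$ cut $\R$ into intervals $A_1,\dots,A_k$, each cut point belonging to the interval on its left. Let $P_n$ be the empirical measure and $w_j:=P_n(A_j)=m_j/n$. Thus $m_j=m$ for $j<k$, and $m\le m_k<2m$. The criterion is
\[
\Phi_n(\theta):=\sum_{j=1}^kP_\theta(A_j)\,\varphi\Big(\frac{P_n(A_j)}{P_\theta(A_j)}\Big)=\sum_{j=1}^kw_j\,g\Big(\frac{P_\theta(A_j)}{w_j}\Big),
\]
the second form being used when some $P_\theta(A_j)$ vanishes. For $\varphi=\varphi^W$ this is the rate of \cite{BC}, evaluated on the partition. We let $\est$ be any estimator such that $\Phi_n(\est)\le\inf_\Theta\Phi_n+o(1/n)$, with a deterministic remainder. The associated test statistic is $\Lambda_n:=2n(\Phi_n(\theta_0)-\Phi_n(\est))$.

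The lower and upper Bahadur efficiencies at $\theta_0$ are
\[
\underline e:=\liminf_{\eps\to0}\liminf_{n\to\infty}\frac{-2}{n\eps^2}\log P_0^{\otimes n}\big(|I^{1/2}(\est-\theta_0)|>\eps\big)
\]
and $\overline e$, defined in the same way with upper limits.

\subsubsection{Orders of magnitude}

Let $\eps=\eps_n\to0$ with $n\eps^2\ge1$. Events $E_n$ are \textit{negligible} if $(n\eps^2)^{-1}\log\Pr(E_n)\to-\infty$. We write $U_n=o_*(1)$ if $\{|U_n|>\alpha\}$ is negligible for each $\alpha>0$, and $U_n=O_*(1)$ if
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\,(n\eps^2)^{-1}\log\Pr(|U_n|>L)=-\infty .
\]
These symbols follow the usual rules for sums and products. For $\eps=n^{-1/2}$ they are $o_P$ and $O_P$, so that one argument covers all scales. The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line.

\section{Large deviation bounds for the blocks}

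In this section and the next one the model is regular at $\theta_0$, and $X_1,\dots,X_n$ are i.i.d.\ with a nonatomic law $Q=Q_n$, where
\begin{equation}\label{local}
\eps_n\to0,\qquad n\eps_n^2\ge1,\qquad H(Q_n,P_0)=O(\eps_n).
\end{equation}
In particular $\|Q-P_0\|_1=O(\eps)$. Put
\[
p_j:=P_0(A_j),\qquad q_j:=Q(A_j),\qquad x_j:=p_j/w_j,\qquad G_j:=q_j/w_j .
\]

\subsection{The masses of the blocks}

We use the classical representation of spacings; see \cite{Py}. Let $\Gamma_1,\dots,\Gamma_k$ be independent gamma variables with unit rate and shapes $m,\dots,m,m_k+1$. Then $(q_j)$ has the Dirichlet law of $(\Gamma_j/\sum_i\Gamma_i)$, and $(nq_j)$ has the law of $(\Gamma_j)$ given $\sum_i\Gamma_i=n$. We call \textit{free law} of $(G_j)$ the unconditioned law of $(\Gamma_j/m_j)$.

Split the indices into the two halves $j\le k/2$ and $j>k/2$. Let $\gamma_s$ be the gamma density with shape $s$. The density of the $G_j$'s of one half with respect to their free law is at most $\sup\gamma_s/\gamma_{n+1}(n)$, where $s$ is the total shape of the other half. As $s\ge n/4$ for large $n$, Stirling's formula gives
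\begin{equation}\label{half}
\Pr(E)\le C\,{\Pr}_{\rm free}(E)\quad\text{if $E$ is determined by the $G_j$'s of one half.}
\end{equation}

If $G$ is a gamma variable with shape and rate $m_j$, Chernoff's bound gives
\begin{equation}\label{chernoff}
\Pr\big(m_j\varphi_0(G)>y\big)\le2e^{-y}.
\end{equation}
This is the free law of $G_j$ for $j<k$, and the free law of $G_k$ has density $x$ with respect to it. Set
\[
Y_j:=1+\sqrt m\,|\sqrt{G_j}-1| .
\]
Since $\varphi_0(x)\ge(\sqrt x-1)^2$, we get under the free law, using the Cauchy--Schwarz inequality for $j=k$,
\begin{equation}\label{Y}
\Pr(Y_j>1+y)\le2e^{-y^2/2},\qquad Ee^{Y_j^2/4}\le C .
\end{equation}

\begin{lem}\label{blocks}
(i) $\max_j|G_j-1|\to0$ in probability, whatever the nonatomic law of the data.

(ii) For $u\in(0,1)$, let $V(u)$ be the sum of $w_j+p_j+q_j$ over the indices $j$ such that $|G_j-1|>u$ or $|x_j-1|>u$. Then $V(u)=O_*(\eps^2)$.

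(iii) $D:=\max_jp_j+\sum_j|p_j-w_j|=o_*(1)$.
\end{lem}

\begin{proof}
If $|G_j-1|>u/2$, then $Y_j>c_u\sqrt m$ and $w_j+q_j\le C_uY_j^2/n$. By (\ref{m}), $ke^{-cm}\to0$ for every $c>0$. So (i) follows from (\ref{half}) and (\ref{Y}).

If $|G_j-1|\le u/2$ and $|x_j-1|>u$, then $w_j+q_j\le C_u(\sqrt{p_j}-\sqrt{q_j})^2$. In all cases $p_j\le2q_j+2(\sqrt{p_j}-\sqrt{q_j})^2$. Therefore
\[
V(u)\le C_uH^2(Q,P_0)+\frac{C_u}{n}\sum_jY_j^2\,1\{Y_j>c_u\sqrt m\}.
\]
Under the free law the last sum has an exponential moment of order $1/8$ at most $(1+Ce^{-c_u^2m/8})^k$, which tends to $1$. Applying (\ref{half}) to each half proves (ii).

Finally $\sum_j|p_j-w_j|\le u+V(u)$ for every $u$, and $\max_jw_j\to0$. This gives (iii).
\end{proof}

\subsection{The linear part of the criterion}

Fix $a\in(0,1/8)$ such that $g$ is $C^2$ on $[1-3a,1+3a]$. Let $\psi$ be the continuous function which equals $g'$ on this interval and is constant on each side of it. As $\psi(1)=0$ and $\psi'(1)=1$, we have for $x,y\ge0$ and $\eta>0$
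\begin{align}
(1+\sqrt y)\,|\psi(x)-\psi(y)|&\le C|\sqrt x-\sqrt y|,\label{psi1}\\
|x\psi(x)+1-x|&\le\eta|\sqrt x-1|+C_\eta(\sqrt x-1)^2 .\label{psi2}
\end{align}
Let $G$ be a gamma variable with shape and rate $m$, and put
\[
c_m:=E[G\psi(G)],\qquad\psi_m:=\psi-c_m .
\]
Then $E[G\psi_m(G)]=0$. By (\ref{Y}) and (\ref{psi2}), $c_m=o(m^{-1/2})$. With (\ref{psi1}) this yields
\begin{equation}\label{psi3}
(1+\sqrt{G_j})\,|\psi_m(G_j)|\le CY_j/\sqrt m .
\end{equation}

The following inequality is the main tool. It is proved in Section \ref{proofkey}.

\begin{lem}\label{key}
There are constants $c,C$, depending only on $\psi$, such that for all large $n$, all nonatomic $Q$, all $f\in L^2(Q)$ and all $y>0$,
\[
\Pr\Big(\Big|\sum_j\psi_m(G_j)\int_{A_j}f\,dQ\Big|>y\,\|f\|_{L^2(Q)}\Big)\le Ce^{-cny^2}.
\]
\end{lem}

The sum is thus of order $n^{-1/2}$, where the Cauchy--Schwarz inequality would only give $(k/n)^{1/2}$. For $f\in L^2(P_0)$ define
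\[
Z(f):=\sum_j\psi_m(x_j)\int_{A_j}f\,dP_0 .
\]
Let $\mathcal L$ be the class of Lipschitz functions of $F_{\theta_0}$. It is dense in $L^2(P_0)$.

\begin{lem}\label{linear}
(i) $\Pr\big(|Z(f)|>(C\eps+y)\|f\|\big)\le Ce^{-cny^2}$ for all large $n$, all $f\in L^2(P_0)$ and all $y>0$.

(ii) If $\rho_n\to0$, then $\sup_{|\theta|\le\rho_n}|Z(r_\theta)|/(|\theta|^2+\eps^2)=o_*(1)$.

(iii) If $f\in\mathcal L$ and $\int f\,dP_0=0$, then $Z(f)=-\int f\,dP_n+o_*(\eps)$.
\end{lem}

\begin{proof}
(i) Put $Z'(f):=\sum_j\psi_m(G_j)\int_{A_j}f\sqrt{dP_0\,dQ}$. Lemma \ref{key}, applied to $f\sqrt{dP_0/dQ}$, gives
\begin{equation}\label{Zprime}
\Pr(|Z'(f)|>y\|f\|)\le Ce^{-cny^2}.
\end{equation}
The difference $Z(f)-Z'(f)$ is the scalar product of $f\sqrt{dP_0}$ with the element equal on $A_j$ to
\[
\psi_m(x_j)(\sqrt{dP_0}-\sqrt{dQ})+(\psi(x_j)-\psi(G_j))\sqrt{dQ}.
\]
By (\ref{psi1}), $\sum_jq_j(\psi(x_j)-\psi(G_j))^2\le C\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. Hence, for all $f$,
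\begin{equation}\label{ZZ}
|Z(f)-Z'(f)|\le CH(Q,P_0)\|f\|\le C\eps\|f\|,
\end{equation}
and (i) follows.

(ii) By (\ref{ZZ}) and (R1) we may replace $Z$ by $Z'$. We use Dudley's bound (\cite{VW}, Corollary 2.2.5): if the increments of a separable process have sub-Gaussian norms bounded by a metric, then the supremum of these increments has sub-Gaussian norm at most $C\int_0^{\rm diam}\sqrt{\log(1+N(u))}\,du$, where $N(u)$ is the packing number. For small $t$, the set $\{r_\theta:|\theta|\le t\}$ contains $0$, has diameter $o(t)$ by (R1), and satisfies $N(u)\le(Ct/u)^d$ for $u\le t$ by (R2). So the integral is $o(t)$. By (\ref{Zprime}) there is a nondecreasing function $\omega$, with $\omega(0+)=0$, such that
\[
\Pr\Big(\sup_{|\theta|\le t}|Z'(r_\theta)|>\alpha t^2\Big)\le2\exp\big(-\alpha^2nt^2/\omega(t)^2\big).
\]
Sum over the values $t=2^i\eps$, $i\ge0$, which do not exceed $2\max(\rho_n,\eps)$. The union of these events is negligible for each $\alpha>0$.

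(iii) The oscillation of $f$ on $A_j$ is at most $Cp_j$. Let $f_j$ be the $P_0$-mean of $f$ on $A_j$, or its constant value if $p_j=0$. We first show that
\begin{equation}\label{within}
\int f\,dP_n-\sum_jw_jf_j=\frac1n\sum_j\sum_{X_i\in A_j}(f(X_i)-f_j)=o_*(\eps).
\end{equation}
The cut points contribute at most $C/n$. Given the cut points, the other observations are distributed as independent samples from the laws $Q(\cdot\,|A_j)$. The summands are bounded by $CD=o_*(1)$. Hoeffding's inequality shows that their conditionally centered contribution is $o_*(\eps)$. As $\int_{A_j}(f-f_j)\,dP_0=0$, their conditional mean is at most
\[
\sum_j\frac{w_j}{q_j}\Big|\int_{A_j}(f-f_j)\,dQ\Big|\le CD\,\|Q-P_0\|_1+CV(1/2)=o_*(\eps)
\]
in absolute value. This proves (\ref{within}).

Put $\chi(x):=x\psi_m(x)+1-x$. Since $\sum_jp_jf_j=0$,
\[
Z(f)+\sum_jw_jf_j=\sum_jw_j\chi(x_j)f_j .
\]
We have $|\chi(x)|\le C(1+x)$. Given $\eta>0$, we also have $|\chi'|\le\eta$ on $[1-u,1+u]$ for some $u>0$ and all large $n$. Replacing $x_j$ by $G_j$ thus changes the last sum by at most $C\eta\|Q-P_0\|_1+CV(u)$. As $\eta$ is arbitrary, the change is $o_*(\eps)$. The sequence $(f_j)$ is bounded and has total variation at most $C$. By summation by parts, it remains to prove
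\begin{equation}\label{partial}
\max_{J\le k}\Big|\sum_{j\le J}w_j\chi(G_j)\Big|=o_*(\eps).
\end{equation}

From (\ref{psi2}) and $c_m=o(m^{-1/2})$ we get, for large $n$,
\[
m|\chi(G_j)|\le C\eta\sqrt m\,Y_j+C_\eta Y_j^2 .
\]
The term $j=k$ in (\ref{partial}) is therefore at most $C(\sqrt m\,Y_k+Y_k^2)/n$. This is $o_*(\eps)$, because $Y_k/\sqrt n=O_*(\eps)$ and $m/n\to0$. For $j<k$, the variables $m\chi(G_j)$ are i.i.d.\ and centered under the free law. Each is the sum of a centered variable with sub-Gaussian norm at most $C\eta\sqrt m$ and a centered variable with subexponential norm at most $C_\eta$. Hence
\[
Ee^{\lambda m\chi(G_j)}\le e^{C\eta^2\lambda^2m}\qquad\text{for }|\lambda|\le1/C_\eta\text{ and large }n .
\]
Apply Doob's inequality in each half with $\lambda=\pm\alpha\eps/(2C\eta^2)$, and then (\ref{half}). The probability that a partial sum within this half exceeds $\alpha\eps$ in absolute value is at most $C\exp(-c\alpha^2n\eps^2/\eta^2)$. Since $\eta$ is arbitrary, (\ref{partial}) follows.
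\end{proof}

\section{Efficiency under bounded divergences}

\subsection{A quadratic expansion of the criterion}

The next lemma is deterministic. It shows the role of boundedness: blocks of total mass $O(t^2)$, however atypical, do not affect the comparison of parameters at distance $t$ from $\theta_0$.

\begin{lem}\label{expansion}
Assume (R1) and that the divergence is bounded. Consider a sequence of finite partitions $(A_j)$ of $\R$ into intervals, of positive probability vectors $(w_j)$, of numbers $z\to0$, and of pairs $(\theta,t)$ with $|\theta|\le t\to0$. Define $p_j$, $x_j$ and $D$ as above, and assume that
\[
D\to0,\qquad\sum_{j:\,|x_j-1|>a}(w_j+p_j)=O(t^2).
\]
Then
\[
\sum_jw_j\Big[g\Big(\frac{P_\theta(A_j)}{w_j}\Big)-g(x_j)\Big]
=2\sum_j(\psi(x_j)-z)\int_{A_j}h_\theta\,dP_0+\frac{|\theta|^2}{2}+o(t^2).
\]
\end{lem}

\begin{proof}
Write $P_\theta-P_0=2h_\theta P_0+\pi$ with $\pi:=h_\theta^2P_0+\sigma_\theta$. By (R1), $\|\pi-\frac14(\theta\cdot\ell)^2P_0\|_1=o(t^2)$. Consequently
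\begin{equation}\label{ui}
\int\zeta\,d\pi=o(t^2)\quad\text{if $\zeta$ is uniformly bounded and tends to $0$ in $P_0$-measure.}
\end{equation}
Let $p_j':=P_\theta(A_j)$. Let $B$ be the set of indices such that $|x_j-1|>a$ or $|p_j'-p_j|>ap_j$, and let $E:=\bigcup_{j\in B}A_j$. If only the second condition holds, then $w_j+p_j\le C(\sqrt{p_j'}-\sqrt{p_j})^2$. Hence $\sum_B(w_j+p_j)=O(t^2)$. By (\ref{ui}), $\pi(E)=o(t^2)$, so that
\begin{equation}\label{small}
\sum_B|p_j'-p_j|\le2\sqrt{P_0(E)\pi(E)}+\pi(E)=o(t^2).
\end{equation}
By (\ref{uc}), the indices of $B$ contribute at most $\eta\,O(t^2)+C_\eta\,o(t^2)$ in absolute value to the left side of the expansion. As $\eta$ is arbitrary, this contribution is $o(t^2)$.

For $j\notin B$ put $\delta_j:=p_j'/p_j-1$. Taylor's formula gives
\[
w_j[g(p_j'/w_j)-g(x_j)]=\psi(x_j)(p_j'-p_j)+\tfrac12p_j\delta_j^2\kappa_j,\qquad\kappa_j=x_jg''(\tilde x_j),
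\]
with $\tilde x_j$ between $x_j$ and $x_j(1+\delta_j)$. By (\ref{small}), the sum of the linear terms can be extended to all $j$ at a cost $o(t^2)$. We may then replace $\psi$ by $\psi-z$, since $\sum_j(p_j'-p_j)=0$. The step function with values $x_j$ tends to $1$ in $P_0$-measure, so $\sum_j(\psi(x_j)-z)\pi(A_j)=o(t^2)$ by (\ref{ui}). This gives the first term of the expansion.

Let $\delta$ and $\kappa$ be the step functions with values $\delta_j$ and $\kappa_j$ off $E$, and with values $0$ and $1$ on $E$. Off $E$ we have $\delta=2\bar h+\bar\pi$, where $\bar h$ is the $P_0$-conditional expectation of $h_\theta$ given the partition and $\bar\pi=\pi(A_j)/p_j$ on $A_j$. Since $\max_jp_j\to0$, these conditional expectations converge strongly to the identity, first on $\mathcal L$ and then on $L^2(P_0)$. Thus $\|2\bar h1_{E^c}-\theta\cdot\ell\|=o(t)$. As $\bar h\ge-1$, we have $0\le\bar\pi\le3$ off $E$. Moreover $\int_{E^c}\bar\pi\,dP_0\to0$, so (\ref{ui}) gives
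\[
\int_{E^c}\bar\pi^2\,dP_0=\int_{E^c}\bar\pi\,d\pi=o(t^2).
\]
Therefore $\|\delta-\theta\cdot\ell\|=o(t)$. The function $\kappa$ is bounded and tends to $1$ in $P_0$-measure, whence $\int\delta^2\kappa\,dP_0=|\theta|^2+o(t^2)$.
\end{proof}

\subsection{The estimator at every vanishing scale}

When the data do not come from the model, the natural target is
\[
T(Q):=\theta_0+2I^{-1}\int\ell\,\sqrt{dP_0\,dQ},
\]
the linearization at $P_0$ of the minimum Hellinger distance functional. We have $T(P_0)=\theta_0$ and $T(P_\theta)=\theta+o(|\theta-\theta_0|)$.

\begin{theo}\label{main}
Let the divergence be bounded, let the model be regular at $\theta_0$, and assume (\ref{m}). Let the observations be i.i.d.\ with nonatomic laws $Q_n$ satisfying (\ref{local}).

(a) If $\eps_n=n^{-1/2}$, then $\sqrt n(\est-T(Q_n))$ converges in law to $N(0,I^{-1})$.

(b) If $n\eps_n^2\to\infty$, then $(\est-T(Q_n))/\eps_n$ satisfies the Large Deviation Principle in $\R^d$ with speed $n\eps_n^2$ and rate function $x\mapsto x^\top Ix/2$.
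\end{theo}

\begin{proof}
By (\ref{uc}) and Lemma \ref{blocks}, $\Phi_n(0)=o_*(1)$. Hence $\Phi_n(\est)=o_*(1)$. For every $\theta$, comparison at the cut points and (\ref{coercive}) give
\begin{equation}\label{kolm}
\sup_x|F_\theta(x)-F_0(x)|\le\max_jp_j+\sum_j|P_\theta(A_j)-p_j|\le D+\eta+C_\eta\Phi_n(\theta).
\end{equation}
By (R3), $\est=o_*(1)$. Put $S_n:=-Z(\ell)$, coordinatewise. By Lemma \ref{linear}(i), $S_n=O_*(\eps)$. We can therefore choose $\rho_n\to0$ so slowly that $\{|\est|+|S_n|>\rho_n\}$ is negligible.

Lemma \ref{expansion} says that for all $L,\alpha>0$ there is $\rho>0$ such that its remainder is at most $\alpha t^2$ whenever $t,D,|z|\le\rho$ and the sum in its hypothesis is at most $Lt^2$. Use this with $z=c_m$ and $t=\max(|\theta|,\eps)$. We know that $D=o_*(1)$ and $V(a)=O_*(\eps^2)$. The linear term is $2Z(h_\theta)=-\theta\cdot S_n+2Z(r_\theta)$. With Lemma \ref{linear}(ii) we obtain
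\begin{equation}\label{lan}
\sup_{|\theta|\le\rho_n}\frac{\big|\Phi_n(\theta)-\Phi_n(0)+\theta\cdot S_n-|\theta|^2/2\big|}{|\theta|^2+\eps^2}=o_*(1).
\end{equation}
The inequality $\Phi_n(\est)\le\Phi_n(S_n)+o(1/n)$ now gives
\[
|\est-S_n|^2\le o_*(1)\big(|\est-S_n|^2+|S_n|^2+\eps^2\big).
\]
Consequently
\begin{equation}\label{equiv}
\est=S_n+o_*(\eps),\qquad\Lambda_n/n=|\est|^2+o_*(\eps^2).
\end{equation}

Choose $f\in\mathcal L^d$ with mean zero and identity covariance under $P_0$. Such functions come arbitrarily close to $\ell$ in $L^2(P_0)$. We have
\[
\int f\,dQ-T(Q)=\int f\,(\sqrt{dQ}-\sqrt{dP_0})^2+2\int(f-\ell)\sqrt{dP_0}\,(\sqrt{dQ}-\sqrt{dP_0}),
\]
whose norm is at most $o(\eps)+C\eps\|f-\ell\|$. Write $S_n=-Z(f)+Z(f-\ell)$ and apply parts (iii) and (i) of Lemma \ref{linear}. With $U_n:=\int f\,d(P_n-Q)$ we get, for each $\alpha>0$,
\begin{equation}\label{approx}
\lim_{f\to\ell}\limsup_{n\to\infty}\frac1{n\eps^2}\log\Pr\big(|\est-T(Q)-U_n|>\alpha\eps\big)=-\infty .
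\end{equation}
The vector $U_n$ is a mean of i.i.d.\ bounded centered vectors whose covariance tends to the identity. In case (a), the central limit theorem and (\ref{approx}) give the result. In case (b),
\[
\frac1{n\eps^2}\log Ee^{n\eps\lambda\cdot U_n}\to\frac{|\lambda|^2}2\qquad(\lambda\in\R^d).
\]
By the G\"artner--Ellis theorem, $U_n/\eps$ satisfies the Large Deviation Principle with the good rate function $|x|^2/2$, which does not depend on $f$. By (\ref{approx}) these are exponentially good approximations, so the same principle holds for $(\est-T(Q))/\eps$; see \cite{DZ}, Theorems 2.3.6 and 4.2.16.
\end{proof}

\begin{cor}\label{bahadur}
Let the divergence be bounded, let the model be regular at $\theta_0$, and let the data have law $P_0$. Then (\ref{goal}) holds and $\underline e=\overline e=1$. Moreover $\log\Pr(\Lambda_n>t_n)\sim-t_n/2$ whenever $t_n\to\infty$ and $t_n/n\to0$.
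\end{cor}

\begin{proof}
Theorem \ref{main}(b) gives (\ref{goal}). With (\ref{equiv}) and $\eps_n^2=t_n/n$, it gives the last assertion. If $\underline e$ or $\overline e$ differed from $1$, a diagonal choice would produce a sequence $\eps_n$ violating (\ref{goal}).
\end{proof}

\section{Bahadur efficiency and the choice of the weights}

\subsection{A model with a moving gap}

On $[0,1]$, let $\ell=1$ on $[0,1/2]$ and $\ell=-1$ on $(1/2,1]$. Let $b:\R\to[0,1]$ be smooth, equal to $1$ outside $[1/2,4]$, and with zero set $[1,2]$. Put $b_t(x):=b(x/t^3)$ for $t>0$ and $b_t:=1$ for $t\le0$. For $|s|,|t|\le1/4$, let $Q_{s,t}$ be the law on $[0,1]$ with density proportional to
\[
(1+s\ell(x))\,b_t(x)^2 .
\]
The normalizing constant is $1+O(|t|^3)$. The model is
\begin{equation}\label{gap}
P_\theta:=Q_{\theta,\theta},\qquad|\theta|\le1/4 .
\end{equation}
Thus $P_0$ is uniform, and for $\theta>0$ the law $P_\theta$ gives no mass to $[\theta^3,2\theta^3]$. We have $\|b_t-1\|=O(|t|^{3/2})$ and $\|\partial_tb_t\|=O(|t|^{1/2})$. So the root density is continuously differentiable in $L^2$, with score $\ell$ and information $1$ at $\theta_0=0$. Condition (R3) follows by compactness, and the model is regular at $0$.

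\begin{proposition}\label{counter}
In the model (\ref{gap}), at $\theta_0=0$, we have $\overline e=0$ if $\varphi(0)=\infty$, and $\overline e\le1/4$ if $\varphi'(\infty)=\infty$.
\end{proposition}

\begin{proof}
In this proof $\eps>0$ is small and fixed while $n\to\infty$. We use the change of measure of \cite{Ba}. If $KL(Q,P_0):=\int\log(dQ/dP_0)\,dQ$ is finite and $Q^{\otimes n}(|\est|>\eps)\to1$, the law of large numbers for the log likelihood ratio gives
\begin{equation}\label{change}
\liminf_{n\to\infty}\frac1n\log P_0^{\otimes n}(|\est|>\eps)\ge-KL(Q,P_0).
\end{equation}

Suppose that $\varphi(0)=\infty$, that is $g(x)/x\to\infty$. Draw the data from $Q:=Q_{0,2\eps}$. The interval $[8\eps^3,16\eps^3]$ contains no observation, so it lies in one block $A_j$. For $|\theta|\le\eps$ its $P_\theta$-mass is at least $4\eps^3$. Hence
\[
\inf_{|\theta|\le\eps}\Phi_n(\theta)\ge w_j\,g(4\eps^3/w_j)\to\infty .
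\]
On the other hand $dP_{2\eps}/dQ=1+O(\eps)$, so Lemma \ref{blocks}(i) shows that $\Phi_n(2\eps)\le1$ with probability tending to $1$. Thus (\ref{change}) applies. Since $KL(Q,P_0)=O(\eps^3)$, we get $\overline e=0$.

Suppose now that $\varphi'(\infty)=\infty$, that is $g(0)=\infty$. Fix $\beta\in(0,1/4)$ and draw the data from
\[
Q:=Q_{s,t},\qquad s:=(\tfrac12+2\beta)\eps,\quad t:=(1+\beta)\eps .
\]
The following three statements hold with probability tending to $1$.

First, $\Phi_n=\infty$ on $[\beta\eps,\eps]$. Indeed $Q([\theta^3,2\theta^3])$ is continuous and positive on this range, because $\theta<t$. As $\max_jq_j\to0$, each of these intervals contains a whole block, whose $P_\theta$-mass is zero.

Second, let $\theta\in[-\eps,\beta\eps]$. Merge the blocks into two groups at the first cut point beyond $1/2$, which tends to $1/2$. The left group has $P_n$-mass $(1+s)/2+O(\eps^3)$ and $P_\theta$-mass $(1+\theta)/2+O(\eps^3)$. Jensen's inequality gives, uniformly in $\theta$,
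\[
\Phi_n(\theta)\ge\tfrac12(s-\theta)^2-o(\eps^2)\ge\tfrac12(\tfrac12+\beta)^2\eps^2-o(\eps^2).
\]

Third, $|dP_t/dQ-1|\le t-s+O(\eps^2)$. By Lemma \ref{blocks}(i),
\[
\Phi_n(t)\le\tfrac12(\tfrac12-\beta)^2\eps^2+o(\eps^2).
\]
For small $\eps$ these statements force $|\est|>\eps$. Since $KL(Q,P_0)\le s^2/2+O(\eps^3)$, (\ref{change}) gives $\overline e\le(\frac12+2\beta)^2$. Let $\beta\to0$.
\end{proof}

\begin{theo}\label{iff}
Assume (\ref{m}). For a divergence function $\varphi$ the following are equivalent.

(i) The divergence is bounded.

(ii) Property (\ref{goal}) holds under $P_{\theta_0}$ in every model which is regular at $\theta_0$.

(iii) $\overline e>1/4$ at $\theta_0=0$ in the model (\ref{gap}).

\noindent For $\varphi=\varphi^W$, they hold if and only if $W$ satisfies (\ref{goodW}).
\end{theo}

\begin{proof}
Corollary \ref{bahadur} shows that (i) implies (ii), and the diagonal argument in its proof shows that (ii) implies (iii). By Proposition \ref{counter}, (iii) implies (i).
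\end{proof}

\begin{rem}
The loss is not caused by the grouping: the ordinary MLE also has $\overline e\le1/4$ in the model (\ref{gap}). Under $Q_{s,t}$, with probability tending to $1$, the likelihood vanishes on $[\beta\eps,\eps]$. The mean log likelihood is at most $s\theta-\theta^2/2+O(\eps^3)$ on $[-\eps,\beta\eps]$, and it equals $st-t^2/2+O(\eps^3)$ at $t$. So (\ref{change}) applies as before.
\end{rem}

\subsection{Power divergences}

\begin{theo}\label{power}
Assume (\ref{m}) and let $\varphi=\varphi_\gamma$. The infimum of $\underline e$ over all regular models equals
\[
1\ \text{ if }0<\gamma<1,\qquad\tfrac14\ \text{ if }\gamma=1,\qquad0\ \text{ if }\gamma\le0\text{ or }\gamma>1 .
\]
It is attained by the model (\ref{gap}).
\end{theo}

\begin{proof}
Corollary \ref{bahadur} and Proposition \ref{counter} cover $\gamma<1$, and give the upper bound for $\gamma=1$. In the remaining cases the data have law $P_0$ and $\eps$ is small and fixed.

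Let $\gamma=1$, so that $\Phi_n(\theta)=\sum_jw_j\log(w_j/P_\theta(A_j))$, and take any regular model. Writing $p_j=\Gamma_j/\sum_i\Gamma_i$ and using $\log x\le x-1$, we get
\[
n\Phi_n(0)\le\sum_jm_j\,\varphi_0(\Gamma_j/m_j).
\]
For $\lambda<1$, each of these independent terms has an exponential moment of order $\lambda$ at most $C_\lambda$. This follows from (\ref{chernoff}), with H\"older's inequality for $j=k$. Since $k/n\to0$, we have for $0<\beta<1/8$
\begin{equation}\label{KLtail}
\limsup_{n\to\infty}\frac1n\log\Pr(\Phi_n(0)>\beta\eps^2)\le-\beta\eps^2 .
\end{equation}
Consider the event $\Phi_n(0)\le\beta\eps^2$, and let $o(1)$ refer to $n\to\infty$ followed by $\eps\to0$. By (\ref{coercive}), (\ref{kolm}) and (R3), both $D$ and $\est$ are $o(1)$ on this event. With $p_j':=P_{\est}(A_j)$, Jensen's inequality gives
\[
\tfrac12\big(\Phi_n(0)+\Phi_n(\est)\big)\ge-\log\sum_j\sqrt{p_jp_j'}\ge\tfrac12\sum_j\Big(\sqrt{p_j'}-\sqrt{p_j}\Big)^2 .
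\]
Lemma \ref{expansion}, applied to $\varphi_{1/2}$ with $(p_j)$ in place of $(w_j)$ and $z=0$, shows that the right side is $(\frac18+o(1))|\est|^2$. Hence $|\est|\le\eps$ for small $\eps$ and large $n$. By (\ref{KLtail}), $\underline e\ge2\beta$, and we let $\beta\to1/8$.

Let $\gamma>1$ and take the model (\ref{gap}). Now $g$ is finite on $(0,\infty)$ and $g(x)\sim cx^{1-\gamma}$ at $0$. Choose $L$ with $(L-1)(\gamma-1)>1$, and consider the events
\[
E_n:=\{q_k\le w_k^L\},\qquad E_n':=\Big\{\max_{j<k}\Big|\frac{G_j}{1-q_k}-1\Big|\le\frac12\Big\}.
\]
They are independent under the Dirichlet law, and $\Pr(E_n')\to1$. The event $E_n$ occurs as soon as $m_k+1$ given observations exceed $1-w_k^L$. So $\Pr(E_n)\ge w_k^{L(m_k+1)}=e^{-o(n)}$.

On $E_n\cap E_n'$, the blocks $j<k$ contribute $O(1)$ to $\Phi_n(-2\eps)$. On $A_k\cap[0,1]$ the density of $P_{-2\eps}$ is $1+2\eps$, while that of $P_\theta$ is at most $1+3\eps/2$ for $|\theta|\le\eps$. Hence
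\[
\inf_{|\theta|\le\eps}\Phi_n(\theta)-\Phi_n(-2\eps)\ge c_\eps w_kG_k^{1-\gamma}-O(1)\to\infty .
\]
Thus $\Pr(|\est|>\eps)\ge e^{-o(n)}$ and $\overline e=0$.
\end{proof}

\section{Weak behavior for arbitrary weights}

At the scale $n^{-1/2}$ there is no atypical block, and boundedness is not needed.

\begin{theo}\label{weak}
Let $\varphi$ be any divergence function, let the model be regular at $\theta_0$, and assume (\ref{m}). Under $P_0$,
\[
\sqrt n(\est-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nI^{-1}\ell(X_i)+o_P(1),
\]
and $\Lambda_n$ converges in law to $\chi^2_d$.
\end{theo}

\begin{proof}
Take $\eps=n^{-1/2}$ and $Q=P_0$. For centered $f\in\mathcal L^d$, the vector $\int(\ell-f)\,dP_n$ has second moment $\|\ell-f\|^2/n$. Parts (i) and (iii) of Lemma \ref{linear} then give $S_n=\int\ell\,dP_n+o_P(n^{-1/2})$. For a bounded divergence the result follows from (\ref{equiv}).

In general put $g^\circ(x):=\int_1^x\psi$, and let $\Phi_n^\circ$ be the corresponding criterion. This divergence is bounded. Moreover $g^\circ\le g$, with equality on $[1-3a,1+3a]$. For any random $\theta_n=O_P(n^{-1/2})$,
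\[
\max_j\Big(\sqrt{P_{\theta_n}(A_j)/w_j}-\sqrt{G_j}\Big)^2\le\frac nm\,H^2(P_{\theta_n},P_0)=o_P(1).
\]
By Lemma \ref{blocks}(i), $\Phi_n(\theta_n)=\Phi_n^\circ(\theta_n)$ with probability tending to $1$. Taking $\theta_n=0$ and $\theta_n=S_n$ we obtain, with probability tending to $1$,
\[
\Phi_n^\circ(\est)\le\Phi_n(\est)\le\min\big(\Phi_n^\circ(0),\Phi_n^\circ(S_n)\big)+o(1/n).
\]
This is the only property of $\est$ used in the proof of (\ref{equiv}), which therefore holds for $\Phi_n^\circ$. In particular $\est=O_P(n^{-1/2})$, so the two criteria also agree at $\est$ with probability tending to $1$. This gives the assertion on $\Lambda_n$.
\end{proof}

\begin{rem}\label{pole}
Consider the translates of the density proportional to $|x|^{-1/2}e^{-|x|^2}$ on $\R^3$, with $\theta$ in a closed ball. The root density has a square integrable gradient. After reduction to the line, the model is regular at each interior point, and Theorems \ref{main} and \ref{weak} apply. The ordinary likelihood is infinite at every observation which falls in the ball.
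\end{rem}

\section{Proof of Lemma \ref{key}}\label{proofkey}

Let $G,G_1,G_2,\dots$ be i.i.d.\ gamma variables with shape and rate $m$, where $m$ is large. Put $T_j:=G_1+\dots+G_j$, $T_0:=0$ and $Y:=1+\sqrt m|\sqrt G-1|$. In this section $\|\cdot\|_2$ is the norm of $L^2(\R)$. We prove that for all $f\in L^2(\R)$, $J\ge1$ and $y>0$,
\begin{equation}\label{renewal}
\Pr\Big(\Big|\sum_{j\le J}\psi_m(G_j)\int_{T_{j-1}}^{T_j}f\Big|>y\|f\|_2\Big)\le Ce^{-cmy^2}.
\end{equation}

This implies the lemma. By the quantile transformation we may take $Q$ uniform on $[0,1]$. Dilate this interval by the factor $n/m$ and extend $f$ by zero. The sum in the lemma is multiplied by $n/m$ and the norm of $f$ by $\sqrt{n/m}$. The first half of the blocks is then covered by (\ref{half}) and (\ref{renewal}). So are the blocks $k/2<j<k$, read from right to left, conditionally on $G_k$. In the original scale, the term $j=k$ is at most $CY_k\|f\|_{L^2(Q)}/\sqrt n$ by (\ref{psi3}), and it is covered by (\ref{half}) and (\ref{Y}).

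To prove (\ref{renewal}) we write the sum as a martingale plus a boundary term, following the method of Gordin \cite{Go}. The walk $(T_j)$ is nearly periodic for large $m$, and the point is to get bounds which are uniform in $m$.

\medskip\noindent\textit{Step 1: a Fourier multiplier.} For $\xi\ne0$ put
\[
\mu(\xi):=Ee^{i\xi G}=(1-i\xi/m)^{-m},\qquad\nu(\xi):=E[\psi_m(G)(e^{i\xi G}-1)],\qquad K:=\frac{\nu}{1-\mu}.
\]
Since $E[G\psi_m(G)]=0$, (\ref{psi3}) gives $|E\psi_m(G)|=|E[(G-1)\psi_m(G)]|\le C/m$. So for any function $u$,
\[
|E[\psi_m(G)u(G)]|\le C|u(1)|/m+E\big[|\psi_m(G)|\,|u(G)-u(1)|\big].
\]
Both $u(x)=e^{i\xi x}-1$ and $u(x)=e^{i\xi x}-1-i\xi x$ give $|\nu(\xi)|$ on the left. They satisfy $|u'(x)|\le|\xi|$ and $|u'(x)|\le\xi^2x$ respectively. Together with $|\nu|\le2E|\psi_m(G)|$, this yields
\begin{equation}\label{nu}
|\nu(\xi)|\le C\min\big(\xi^2/m,\ |\xi|/m,\ m^{-1/2}\big).
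\end{equation}
Write $\mu=re^{i\vartheta}$ with $\vartheta=m\arctan(\xi/m)$ and $r=(1+\xi^2/m^2)^{-m/2}\le(1+\xi^2/(2m))^{-1}$. For $|\xi|\ge\sqrt m$ we have $r\le2/3$. For $|\xi|\le\sqrt m$ we have $r\ge e^{-1/2}$, $1-r\ge\xi^2/(3m)$ and $1/2\le d\vartheta/d\xi\le1$. On this range
\begin{equation}\label{mu}
|1-\mu|^2=(1-r)^2+4r\sin^2(\vartheta/2)\ge c\big(\vartheta^4/m^2+\sin^2(\vartheta/2)\big).
\end{equation}
It follows that
\begin{equation}\label{K}
|K(\xi)|\le
\begin{cases}
C|\xi|/m,&|\xi|\le1,\\
C/|\xi|,&1\le|\xi|\le\sqrt m,\\
C/\sqrt m,&|\xi|\ge\sqrt m .
\end{cases}
\end{equation}
For an integer $l\ge1$, the integral of $(\vartheta^4/m^2+\sin^2(\vartheta/2))^{-1}$ over $|\vartheta-2\pi l|\le\pi$ is at most $Cm/l^2$. By (\ref{mu}), the integral of $|1-\mu|^{-2}$ over $1\le|\xi|\le\sqrt m$ is thus at most $Cm$. Using (\ref{nu}) on this range and (\ref{K}) elsewhere, we obtain
\begin{equation}\label{K2}
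\int|K(\xi)/\xi|^2\,d\xi\le C/m .
\end{equation}

\medskip\noindent\textit{Step 2: the martingale.} With $\widehat f(\xi):=\int f(x)e^{-i\xi x}dx$, define the real function $v\in L^2(\R)$ by $\widehat v=K\widehat f$. Set
\[
\Delta(t,G):=\psi_m(G)\int_t^{t+G}f+\int_t^{t+G}v .
\]
The function $t\mapsto E\Delta(t,G)$ is continuous and square integrable. Its Fourier transform is $(\nu\widehat f+(\mu-1)\widehat v)/(i\xi)=0$. So $E\Delta(t,G)=0$ for every $t$. The sum in (\ref{renewal}) equals
\begin{equation}\label{decomp}
\sum_{j\le J}\Delta(T_{j-1},G_j)-\int_0^{T_J}v .
\end{equation}
By Parseval's identity and (\ref{K2}),
\begin{equation}\label{boundary}
\sup_t\Big|\int_0^tv\Big|\le C\int|K(\xi)/\xi|\,|\widehat f(\xi)|\,d\xi\le C\|f\|_2/\sqrt m .
\end{equation}

\medskip\noindent\textit{Step 3: a bound for the increments.} Split $v=v_1+v_2$ according to the frequencies $|\xi|\le\sqrt m$ and $|\xi|>\sqrt m$. Put
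\[
\mathcal E_0:=f^2+v_1^2+(v_1')^2+mv_2^2,\qquad\mathcal E(t):=\int e^{-|t-x|}\mathcal E_0(x)\,dx .
\]
By (\ref{K}), $\int\mathcal E\le C\|f\|_2^2$. Also $\mathcal E(s)\le e^{|s-t|}\mathcal E(t)$, and $v_1(t)^2\le C\mathcal E(t)$ by the Sobolev inequality on $[t,t+1]$. Fix $t$ and let $R^2:=\int_t^{t+G}\mathcal E$, so that
\begin{equation}\label{R}
(1-e^{-G})\,\mathcal E(t)\le R^2\le e^G\,\mathcal E(t).
\end{equation}
Since $G\le2+2Y^2/m$, the expectations below which involve $e^G$ are controlled by (\ref{Y}). We claim that
\begin{equation}\label{increment}
|\Delta(t,G)|\le C_1YR/\sqrt m .
\end{equation}

If $G<1/2$, then $Y\ge c\sqrt m$, and the Cauchy--Schwarz inequality gives $|\Delta|\le C\sqrt{G\mathcal E(t)}\le CR$. So the claim holds in this case.

If $G\ge1/2$, both the integral of $\mathcal E_0$ and the supremum of $v_1^2$ over $[t,t+\max(G,1)]$ are at most $CR^2$. With $\tau:=\int_t^{t+1}v$, the terms in $f$, $v_1$ and $v_2$ give in turn
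\[
|\Delta-\tau|\le CR\Big(\sqrt G\,|\psi_m(G)|+\min\big(|G-1|,|G-1|^{1/2}\big)+\frac{|G-1|^{1/2}}{\sqrt m}\Big)\le\frac{CYR}{\sqrt m}.
\]
Now $E\Delta=0$ and $\Pr(G\ge1/2)\ge1/2$. The bounds obtained in the two cases and (\ref{R}) therefore give
\[
|\tau|\le CE[YR]/\sqrt m\le C\sqrt{\mathcal E(t)/m}.
\]
For $G\ge1/2$ this is at most $CYR/\sqrt m$, and (\ref{increment}) is proved.

\medskip\noindent\textit{Step 4: the exponential bound.} Let $\lambda\in\R$ and $0<\beta\le1/4$. Put
\[
U:=\lambda\Delta(t,G),\qquad N:=\frac{C_1^2\lambda^2R^2}{\beta^2m},\qquad N_0:=\frac{C_1^2\lambda^2\mathcal E(t)}{\beta^2m}.
\]
Then $EU=0$ and $|U|\le\beta Y\sqrt N$. By (\ref{R}), $Ee^{-N}\le1-c\min(N_0,1)$.

If $N_0\le1$, use $1-e^{-N}\le\sqrt N$, $e^U-1-U\le U^2e^{|U|}$ and $|U|-N\le\beta^2Y^2/4$. We get
\begin{align*}
Ee^{U-N}-Ee^{-N}&=E[U(e^{-N}-1)]+E[(e^U-1-U)e^{-N}]\\
&\le E\big[\beta YN+\beta^2Y^2Ne^{\beta^2Y^2/4}\big]\le C\beta N_0 .
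\end{align*}
If $N_0>1$, use $|U|\le(\beta^2Y^2+N)/2$ and $\sqrt Ne^{-N/2}\le1$. We get
\[
Ee^{U-N}-Ee^{-N}\le E\big[|U|e^{|U|-N}\big]\le\beta E\big[Ye^{\beta^2Y^2/2}\big]\le C\beta .
\]
Fixing $\beta$ small enough, we have $Ee^{U-N}\le1$ for all $t$ and $\lambda$.

Apply this successively with $(t,G)=(T_{j-1},G_j)$, conditionally on the past. The intervals $(T_{j-1},T_j)$ are disjoint, so the corresponding values of $R^2$ add up to at most $\int\mathcal E\le C\|f\|_2^2$. Hence
\[
E\exp\Big(\lambda\sum_{j\le J}\Delta(T_{j-1},G_j)\Big)\le\exp\big(C\lambda^2\|f\|_2^2/m\big)\qquad(\lambda\in\R).
\]
Together with (\ref{decomp}) and (\ref{boundary}), this gives (\ref{renewal}) and completes the proof. \qed

\end{document}
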